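\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{noitemsep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\cut}{\operatorname{cut}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf Approximating the $k$-centers of a general graph:\\ a threshold at the Fiedler value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a connected network of $n$ nodes with Laplacian $L$, Shahbaz, Belur, Bhawal and Pal call a set $S$ of $k$ nodes central if it maximizes the smallest eigenvalue of $L-\epsilon\sum_{j\in S}e_je_j^T$ for small $\epsilon$. They found one and two centers of path graphs and left general graphs open. This eigenvalue equals $-k\epsilon/n$ minus a nonnegative loss that depends on $S$, and we study how well the loss can be minimized. Let $\lambda_2$ be the Fiedler value. For each fixed $\theta<1$ and all $0<|\epsilon|\leqslant\theta\lambda_2$, a deterministic polynomial-time algorithm finds exactly $k$ nodes whose loss is within a constant factor of the optimum. The constant is very large, but does not depend on the graph, its weights or $k$. Unless $\mathrm{P}=\mathrm{NP}$, it cannot be made arbitrarily close to $1$. For each fixed $\theta>1$, approximation within $n^{1-\gamma}$ is NP-hard on the range $0<\epsilon\leqslant\theta\lambda_2$, for every $0<\gamma<1$. More generally, the algorithm gives a constant-factor approximation for the closest integer vector in the norm defined by the Laplacian pseudoinverse, with bounds on the coordinates. Its analysis rests on a new inequality for electrical networks: integer charges of total zero can be matched, in the effective resistance metric, at a cost of at most an absolute constant times their energy.
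\end{abstract}

\section{Introduction}\label{sec:intro}

Many network design problems ask for a few nodes through which the whole network is best reached. Leaders in a multi-agent system and discharge ports in an RC circuit are two examples. Ranking nodes one at a time does not solve such problems, because the value of a node depends on which other nodes are chosen.

Shahbaz, Belur, Bhawal and Pal \cite{SBBP} proposed two measures of the centrality of a set of $k$ nodes. Both perturb the corresponding $k$ diagonal entries of a matrix by a small amount.
\begin{itemize}
\item MP\textbf{L}SE maximizes the smallest eigenvalue of the perturbed Laplacian.
\item M\textbf{Sup}-LE minimizes the Perron root of the perturbed stochastic matrix.
\end{itemize}
They showed that the two measures agree. For path graphs, under parity assumptions, they found the best one and the best two nodes to second order in the perturbation. Selecting $k$ ports in a general graph is the problem with which their paper ends.

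This paper gives a constant-factor algorithm for that problem whenever the perturbation is at most a fixed fraction of the Fiedler value $\lambda_2$. It also shows that some constant factor is unavoidable, and that for the sign used in the definition of \cite{SBBP} the threshold $\lambda_2$ is sharp.

For small perturbations the problem is electrostatic: place $k$ unit charges against a uniform background so that the energy is least. Greedy rules for energies of this kind were studied in \cite{Brown,CloningerMhaskar}, with error bounds that do not compare the result with the best set. The problem is also a closest vector problem, which for general lattices is NP-hard to approximate within any constant \cite{ABSS}. We know of no published constant-factor guarantee for it on general graphs. The property of electrical networks that makes one possible is Theorem~\ref{thm:transport}, which bounds the cost of matching integer charges by their energy.

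\subsection{Notation}
Unless stated otherwise, $G$ is a connected undirected graph on a set $V$ of $n$ nodes, with positive edge conductances $w_{uv}$. We put $w_{uv}=0$ for non-edges. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\leqslant\dots\leqslant\lambda_n$ and pseudoinverse $L^+$. Inputs to algorithms are rational and written in binary. We write $\one_S$ for the indicator of $S\subseteq V$, $\one=\one_V$, and $D_S=\sum_{j\in S}e_je_j^T$. The Euclidean norm is $|x|$.

A vector $x$ is \emph{neutral} if $\one^Tx=0$. For neutral vectors put
\[
\langle x,y\rangle:=x^TL^+y,\qquad \|x\|^2:=x^TL^+x .
\]
We call $\|x\|^2$ the \emph{energy} of $x$. A \emph{dipole} is a vector $\delta_{uv}=e_u-e_v$. Its energy is the effective resistance $R_{uv}$, which is a metric on $V$.

\subsection{Organization of this paper}
Section~\ref{sec:def} defines the objective and lists the known results that we use. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:aux} the lemmas behind them. Section~\ref{sec:comp} relates them to other problems, and Section~\ref{sec:concl} lists what remains open. All proofs are collected in Section~\ref{sec:app}.

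\section{Definitions of loss, energy and transport cost}\label{sec:def}

We first isolate the part of the perturbed eigenvalue that depends on the ports.

\begin{definition}\label{def:loss}
Let $1\leqslant k<n$ and let $\epsilon\neq0$ be real. The \emph{loss} of a set $S$ of $k$ nodes, and the optimal loss, are
\[
\Delta_\epsilon(S):=-\frac{k\epsilon}{n}-\lmin(L-\epsilon D_S),\qquad
\Delta_\epsilon^*:=\min_{|S|=k}\Delta_\epsilon(S).
\]
The \emph{charge vector} of $S$ is $x_S:=\one_S-\frac kn\one$.
\end{definition}

The Rayleigh quotient of $\one$ shows that the loss is nonnegative. The next two remarks connect it with \cite{SBBP}.

\begin{remark}
For $\epsilon>0$, the minimizers of the loss are the MP\textbf{L}SE centers of \cite[Definition~2.1]{SBBP}. If $Z=I-\tau L$ is stochastic with $\tau>0$, then
\[
\lambda_{\max}(Z+\tau\epsilon D_S)=1+\tau k\epsilon/n+\tau\Delta_\epsilon(S).
\]
So they are also the M\textbf{Sup}-LE centers, and $\epsilon=\lambda_2$ is the point where the added stubbornness $\tau\epsilon$ equals the spectral gap of $Z$. The case $\epsilon<0$, also studied in \cite{SBBP}, is the RC circuit with a leak of conductance $|\epsilon|$ at each port.
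\end{remark}

\begin{remark}
The first order term $-k\epsilon/n$ is common to all sets \cite[Theorem~3.5]{SBBP}. As $\epsilon\to0$, every set therefore approximates the optimal eigenvalue with ratio tending to $1$. A guarantee that distinguishes good ports from bad ones has to be stated for the loss.
\end{remark}

Besides energy, we measure a neutral vector by the cost of moving its positive part onto its negative part.

\begin{definition}
Fix an orientation of every pair of distinct nodes, adjacent or not. A \emph{flow} $g$ assigns a real number $g_e$ to each pair $e$. Put $\partial g=\sum_eg_e\delta_e$ and $\cost(g)=\sum_eR_e|g_e|$. The \emph{transport cost} of a neutral vector $x$ is
\[
W(x):=\min\{\cost(g):\partial g=x\}.
\]
\end{definition}

The function $W$ is a norm. By the triangle inequality an optimal flow can be chosen within the support of $x$, and it can be chosen integer if $x$ is integer.

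We use Thomson's principle, Rayleigh's monotonicity law and the maximum principle without further comment \cite{LyonsPeres}. Two standard operations on networks are recalled below.

\begin{proposition}[\cite{DorflerBullo,LyonsPeres}]\label{prop:kron}\leavevmode
\begin{enumerate}
\item[(a)] \emph{Kron reduction.} For nonempty $Y\subseteq V$, the Schur complement of $L$ onto $Y$ is the Laplacian of a connected network on $Y$, with conductances $w^Y_{uv}$. Neutral vectors supported on $Y$ have the same energy in both networks. If $v\notin Y$ and $Y'=Y\cup\{v\}$, then
\begin{equation}\label{eq:starmesh}
w^Y_{uu'}=w^{Y'}_{uu'}+\frac{w^{Y'}_{uv}\,w^{Y'}_{u'v}}{\sum_{s\in Y}w^{Y'}_{sv}} .
\end{equation}
\item[(b)] \emph{Shorting.} Take any set of dipoles, and let $\Pi$ be the projection onto their orthogonal complement for $\langle\cdot,\cdot\rangle$. Identify the two ends of each of these dipoles, adding the charges of identified nodes. The image of a neutral vector $x$ has energy $\|\Pi x\|^2$ in the resulting network.
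\end{enumerate}
\end{proposition}

The next proposition lists the results from optimization that we need. For $T\subseteq V$, a \emph{$T$-join} is a set of pairs whose odd-degree nodes are exactly those of $T$.

\begin{proposition}\label{prop:tools}\leavevmode
\begin{enumerate}
\item[(a)] \cite{GomoryHu} An undirected capacitated graph has a tree on its nodes with the following property. Label each tree edge by the capacity of the cut obtained by deleting it. Then the minimum cut between any two nodes equals the least label on the tree path between them.
\item[(b)] \cite{AKR,GW} Consider a graph with nonnegative lengths $R_e$ and a set of terminal pairs. If $c\geqslant0$ has total at least $1$ across every cut separating a terminal pair, then some forest of length at most $2\sum_eR_ec_e$ connects every terminal pair.
\item[(c)] \cite{EdmondsJohnson} For $|T|$ even and weights $\omega\geqslant0$ on the complete graph, a minimum weight $T$-join can be found in polynomial time. Its weight is at most $\sum_e\omega_ec_e$ for every $c\geqslant0$ that has total at least $1$ across each cut $(A,V\setminus A)$ with $|A\cap T|$ odd.
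\item[(d)] \cite{Babai} Given independent vectors with Gram--Schmidt vectors $\delta_i^*$, and a target in their span, one can find in polynomial time an integer combination at squared distance at most $\frac14\sum_i\|\delta_i^*\|^2$ from the target.
\item[(e)] \cite{KTK} Convex quadratic programs with rational data can be solved exactly in polynomial time.
\item[(f)] \cite{AlimontiKann} On cubic graphs, maximum independent set is NP-hard, and maximum cut is NP-hard to approximate within some constant factor.
\end{enumerate}
\end{proposition}

\section{Main results: $k$-centers of general graphs}\label{sec:main}

This section states the four theorems. Their proofs use the lemmas of Section~\ref{sec:aux} and appear in the appendix.

\subsection{Central nodes below the Fiedler value}

Our main result provides one set of ports for all perturbations below the Fiedler value, of either sign.

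\begin{theorem}\label{thm:main}
Let $C=10^{48}$. A deterministic polynomial-time algorithm, given a connected weighted graph and $1\leqslant k<n$, returns a set $S$ of exactly $k$ nodes such that
\[
\Delta_\epsilon(S)\leqslant C\,\frac{1+\theta}{1-\theta}\,\Delta^*_\epsilon
\qquad\text{whenever }0<|\epsilon|\leqslant\theta\lambda_2\text{ and }\theta<1 .
\]
\end{theorem}

The value of $C$ is of no practical use. The content of the theorem is that $C$ does not depend on the input.

\subsection{Limits of approximation}

The next theorem shows that an approximation scheme is not possible, and that the condition $\theta<1$ cannot be relaxed to any $\theta>1$.

\begin{theorem}\label{thm:hard}
The following hold for connected, simple, unweighted graphs.
\begin{enumerate}
\item[(a)] There is a constant $c_0>1$ such that, for every fixed $\theta>0$ and either sign of $\epsilon$, it is NP-hard to find $k$ nodes with loss at most $c_0\Delta_\epsilon^*$ on instances with $0<|\epsilon|\leqslant\theta\lambda_2$.
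\item[(b)] For all fixed $\theta>1$ and $0<\gamma<1$, it is NP-hard to find $k$ nodes with loss at most $n^{1-\gamma}\Delta_\epsilon^*$ on instances with $0<\epsilon\leqslant\theta\lambda_2$.
\end{enumerate}
\end{theorem}

\subsection{Integer vectors of nearly least energy}

Theorem~\ref{thm:main} comes from the following result. It allows a nonuniform background, as well as forbidden, compulsory and repeated ports.

\begin{theorem}\label{thm:cvp}
Let $G$ be a connected weighted graph, let $b\in\mathbb{Q}^V$, and let $\underline z,\overline z$ have integer or infinite entries. Suppose that
\[
\mathcal F:=\{z\in\Z^V:\ \one^Tz=\one^Tb,\ \ \underline z\leqslant z\leqslant\overline z\}
\]
is nonempty. Then a deterministic polynomial-time algorithm finds $z\in\mathcal F$ with
\[
\|z-b\|^2\leqslant C\min_{z^*\in\mathcal F}\|z^*-b\|^2,\qquad C=10^{48}.
\]
\end{theorem}

\subsection{Relation between transport cost and energy}

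The last theorem is the structural fact on which the algorithm depends.

\begin{theorem}\label{thm:transport}
Let $K=2^{11}$. In every connected weighted graph, every neutral \underline{integer} vector $y$ satisfies
\[
W(y)\leqslant K\,\|y\|^2 .
\]
\end{theorem}

\begin{remark}
Integrality is essential, since the two sides scale differently. On a tree the currents are integers, and the inequality holds with $K=1$. On other graphs currents split, and the fields of different dipoles partly cancel. For example, alternating charges $\pm1$ on the cycle with $2m$ nodes have $W(y)=m-\frac12$ and $\|y\|^2=m/2$. The theorem says that such savings never compound beyond a constant, however many resistance scales the network has.
\end{remark}

\section{Auxiliary results}\label{sec:aux}

Lemma~\ref{lem:perturb} reduces the eigenvalue problem to the energy problem. Lemmas~\ref{lem:moment}--\ref{lem:split} lead to Theorem~\ref{thm:transport}. Lemmas~\ref{lem:fine}--\ref{lem:round} are the three steps of the algorithm, and of all the lemmas only Lemma~\ref{lem:fine} uses Theorem~\ref{thm:transport}.

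\begin{lemma}\label{lem:perturb}
If $0<|\epsilon|\leqslant\theta\lambda_2$ with $\theta<1$, then every set $S$ of $k$ nodes satisfies
\[
\frac{\epsilon^2\|x_S\|^2}{(1+\theta)n}\leqslant\Delta_\epsilon(S)\leqslant\frac{\epsilon^2\|x_S\|^2}{(1-\theta)n}.
\]
\end{lemma}

Foster's theorem \cite{Foster} gives $\sum_{\{u,v\}\subseteq Y}w^Y_{uv}R_{uv}=|Y|-1$. We need the second moment
\[
M(Y):=\sum_{\{u,v\}\subseteq Y}w^Y_{uv}R_{uv}^2 .
\]
Let $x$ be neutral and supported on $Y$, and let $f$ be its electrical current in the network reduced to $Y$. Since $\sum_ef_e^2/w_e^Y=\|x\|^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
W(x)\leqslant\cost(f)\leqslant\sqrt{M(Y)}\,\|x\| .
\end{equation}
For $v\notin Y$ put
\[
d(v,Y):=\sum_{u\in Y}w^{Y\cup\{v\}}_{uv},\qquad
\rho(v,Y):=\sum_{u\in Y}w^{Y\cup\{v\}}_{uv}R_{uv}.
\]
The number $1-\rho/2$ is the resistance curvature \cite{DevriendtLambiotte} of $v$ in the network reduced to $Y\cup\{v\}$. The following lemma controls the growth of $M$.

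\begin{lemma}\label{lem:moment}
For nonempty $Y$ and $v\notin Y$,
\[
M(Y\cup\{v\})-M(Y)\leqslant\frac{2-(\rho(v,Y)-2)^2}{d(v,Y)}\leqslant2\min_{u\in Y}R_{uv}.
\]
Consequently $M(Y)$ is at most twice the $R$-length of any tree with node set $Y$.
\end{lemma}

Call a nonempty set $Y$ \emph{closed} if $\rho(v,Y)\leqslant4$ for all $v\notin Y$. Write $x^Y$ for the orthogonal projection of $x$, with respect to $\langle\cdot,\cdot\rangle$, onto the neutral vectors supported on $Y$. This projection never increases energy. For closed sets it also behaves well for transport cost.

\begin{lemma}\label{lem:closed}
Every nonempty $Y_0\subseteq V$ lies in a closed set $Y$ with $M(Y)\leqslant M(Y_0)$. If $Y$ is closed, then $W(x^Y)\leqslant5W(x)$ for every neutral $x$.
\end{lemma}

For a finite list $P$ of ordered pairs of distinct nodes, with repetitions allowed, put $y_P=\sum_{e\in P}\delta_e$ and $\ell(P)=\sum_{e\in P}R_e$. A \emph{block} is a triple $(P,Y,x)$ in which $Y$ is a nonempty set containing the ends of all pairs in $P$, and $x$ is neutral and supported on $Y$. Its \emph{error} is $W(y_P-x)$. The next lemma splits a block without increasing the total energy.

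\begin{lemma}\label{lem:split}
Let $(P,Y,x)$ be a block with error $\eta$, and let $0<t\leqslant1$. There are blocks $(P_i,Y_i,x_i)$, with errors $\eta_i$, such that the $P_i$ partition $P$ (some may be empty) and
\begin{gather*}
\sum_i\|x_i\|^2\leqslant\|x\|^2,\qquad
\sum_i\eta_i\leqslant5\bigl(\eta+2t\,\ell(P)\bigr),\\
\sum_iM(Y_i)\leqslant\frac2t\Bigl(\sqrt{M(Y)}\,\|x\|+\eta+\ell(P)\Bigr).
\end{gather*}
\end{lemma}

We turn to the algorithm, with $b$ and $\mathcal F$ as in Theorem~\ref{thm:cvp}. Let $\Lambda=\{z\in\Z^V:\one^Tz=\one^Tb\}$. The first step replaces a point of $\Lambda$ by a better point $\zeta/q$ of a finer lattice.

\begin{lemma}\label{lem:fine}
Given $z\in\Lambda$ and an integer $q\geqslant1$, one can find in polynomial time $\zeta\in\Z^V$ with $\one^T\zeta=q\one^Tb$ and
\[
\|\zeta-qb\|^2\leqslant K^2\|z-b\|^2+q^2\|z^*-b\|^2\qquad\text{for all }z^*\in\Lambda .
\]
\end{lemma}

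The second step divides by $q=2^j$, one binary digit at a time. Rounding digit by digit is classical in discrepancy theory \cite{LSV}. Here the parity corrections are made to cancel earlier ones, which gives a contraction.

\begin{lemma}\label{lem:parity}
Given $\zeta\in\Z^V$ with $\one^T\zeta=2^j\one^Tb$, one can find, in time polynomial in $j$ and the input size, a vector $z'\in\Lambda$ with
\[
W(z'-z^*)\leqslant2\,(3/4)^j\,W(\zeta-2^jz^*)\qquad\text{for all }z^*\in\Lambda .
\]
\end{lemma}

The third step converts transport cost back into energy and restores the coordinate bounds. It uses pipage rounding \cite{AgeevSviridenko}.

\begin{lemma}\label{lem:round}
Given $z'\in\Lambda$, one can find in polynomial time $z''\in\mathcal F$ with
\[
\|z''-b\|^2\leqslant\|z^*-b\|^2+W(z'-z^*)\qquad\text{for all }z^*\in\mathcal F .
\]
\end{lemma}

\section{Comparison with other measures and problems}\label{sec:comp}

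\begin{itemize}[itemsep=4pt]
\item \textbf{Grounded Laplacian.} The third measure in \cite{SBBP}, M\textbf{Sub}-LE, deletes the chosen rows and columns, and corresponds to $\epsilon\to-\infty$. Wang, Zhou, Li and Zhang \cite{WZLZ} proved that this problem is NP-hard and gave a fast greedy heuristic. It lies outside the range of Theorem~\ref{thm:main}. A grounded port can absorb any current, whereas weak ports all absorb nearly the same current. This is why integer charges appear in our problem.

\item \textbf{Quadrature on graphs.} By duality, $\|x_S\|/k$ is the largest value of $|\frac1k\sum_{v\in S}f_v-\frac1n\sum_{v\in V}f_v|$ over functions with $f^TLf\leqslant1$. Theorem~\ref{thm:cvp} thus gives an equal-weight rule whose worst-case error on this class is within a constant of the best. Error bounds for other rules and function classes appear in \cite{Brown,CloningerMhaskar,LindermanSteinerberger}.

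\item \textbf{Closest vectors.} For the quadratic form $L$ itself, the closest vector problem can be solved exactly by minimum cuts \cite{MGC}. Theorem~\ref{thm:cvp} concerns the dual lattices, whose form is $L^+$. Theorem~\ref{thm:hard}(a) shows that, with coordinate bounds, an exact algorithm is not to be expected for them.

\item \textbf{Electrostatic inequalities.} Lower bounds on the energy of point charges by local terms go back to Onsager \cite{Onsager}. In the plane, Cauchy's determinant identity bounds the Coulomb weight of a neutral configuration by a sum over matchings \cite{Frohlich}. Theorem~\ref{thm:transport} is a bound in this spirit for all networks. Inequalities of the form \eqref{eq:CS}, with a constant depending on the support, are known in Euclidean space \cite{CHM}.
\end{itemize}

\section{Concluding remarks and future directions}\label{sec:concl}

On the range $0<\epsilon\leqslant\theta\lambda_2$, the optimal loss can be approximated within a constant when $\theta<1$, and not within $n^{1-\gamma}$ when $\theta>1$, unless $\mathrm P=\mathrm{NP}$. For small perturbations of either sign, which is the setting of \cite{SBBP}, the best polynomial-time ratio is a constant greater than $1$, under the same assumption.

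Three questions remain. The first is the size of this constant; the best $K$ in Theorem~\ref{thm:transport} is only known to lie between $2$ and $2^{11}$. The second is the borderline case $\theta=1$. The third is the threshold for leakage, since Theorem~\ref{thm:hard}(b) is proved only for $\epsilon>0$.

\newpage
\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:cvp} with $b=\frac kn\one$, $\underline z=0$ and $\overline z=\one$. It returns the indicator of a set $S$ of $k$ nodes with $\|x_S\|^2\leqslant C\|x_{S'}\|^2$ for every set $S'$ of $k$ nodes. Now use the upper bound of Lemma~\ref{lem:perturb} for $S$ and the lower bound for $S'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Both parts use the same construction. Let $H$ be a disconnected graph. Form $G$ by adding a clique $A$ of $a$ nodes and joining each of them to every node of $H$. A neutral vector splits, orthogonally in the Euclidean sense, as $x=x'+x''$. Here $x'$ is neutral and constant on $H$, and $x''$ is neutral and supported on $H$. Direct multiplication gives
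\begin{equation}\label{eq:join}
Lx'=nx',\qquad Lx''=(L_H+aI)x''.
\end{equation}
Since $H$ is disconnected, $\lambda_2=a$.

\medskip\noindent\textbf{Part a)}
Let $H_0$ be a cubic graph with $m$ nodes and maximum cut $\mu$. Since $\mu\geqslant3m/4$, Proposition~\ref{prop:tools}(f) gives a constant $0<\beta<1$ for which finding a cut of size at least $\mu-\beta m$ is NP-hard. Let $H$ be two disjoint copies of $H_0$. Fix an even $a\geqslant38/\beta$, and put $k=n/2$.

For $x=x_S$, all entries are $\pm\frac12$ and their sum over $H$ is at most $a/2$ in absolute value. Hence, with constants depending only on $a$,
\[
|x'|^2=O(1),\qquad |x''|^2=m/2-O(1/m),\qquad x''^TL_Hx''=\cut_H(S).
\]
The eigenvalues $s$ of $L_H$ lie in $[0,6]$, and $a^2/(a+s)=a-s+s^2/(a+s)$. By \eqref{eq:join}, for large $m$,
\[
\Bigl|\,a^2\|x_S\|^2-\frac{am}2+\cut_H(S)\Bigr|\leqslant\frac{18m}a+O(1/m)\leqslant\frac{\beta m}2 .
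\]
Let $S'$ consist of one side of a maximum cut in the first copy, the other side in the second copy, and half of $A$. Then $|S'|=k$, $\cut_H(S')=2\mu$ and $a^2\|x_{S'}\|^2\leqslant am$. If $\|x_S\|^2\leqslant(1+\beta/a)\|x_{S'}\|^2$, it follows that $\cut_H(S)\geqslant2\mu-2\beta m$. Then $S$ cuts at least $\mu-\beta m$ edges in one of the copies.

Choose $c_0>1$ and $0<\theta_0<1$ with $c_0(1+\theta_0)/(1-\theta_0)\leqslant1+\beta/a$. Fix a rational $\epsilon$ of the required sign with $0<|\epsilon|\leqslant a\min(\theta,\theta_0)$. By Lemma~\ref{lem:perturb}, a set with loss at most $c_0\Delta^*_\epsilon$ satisfies the energy inequality above. This proves (a).

\medskip\noindent\textbf{Part b)}
Let $H_0$ be cubic with $m$ nodes. We decide whether it has an independent set of a given size $r\leqslant m$. Let $H$ be $H_0$ together with $m^{\lceil2/\gamma\rceil}$ isolated nodes. Fix $a\geqslant33$ with $a+\frac52\leqslant\theta a$, and put
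\[
\epsilon=a+\tfrac52,\qquad k=r+a .
\]

If $S$ contains an isolated node $v$ of $H$, the Rayleigh quotient of $e_v$ for $L-\epsilon D_S$ is $a-\epsilon=-\frac52$. If $S$ contains both ends of an edge $uv$ of $H_0$, that of $e_u+e_v$ is $a+2-\epsilon=-\frac12$. In either case $\Delta_\epsilon(S)\geqslant\frac12-k\epsilon/n\geqslant\frac14$ for large $m$. So whenever $\Delta_\epsilon(S)<\frac14$, the set $S\setminus A$ is independent in $H_0$ and has at least $r$ nodes.

Conversely, let $B$ be an independent set of size $r$ in $H_0$, and let $S=A\cup B$. For neutral $x$ we have $x'=x$ on $A$, so \eqref{eq:join} gives
\[
x^TLx\geqslant a|x|^2+(n-a)\sum_{v\in A}x_v^2+\sum_{uv\in H_0}(x_u-x_v)^2 .
\]
For an edge $uv$ of $H_0$ with $u\in B$,
\[
(x_u-x_v)^2+\frac a3x_v^2\geqslant\frac a{a+3}x_u^2\geqslant\frac{11}{12}x_u^2 .
\]
Each $u\in B$ lies on three such edges, and each $v\notin B$ on at most three. Also $n-a\geqslant3$. Therefore $x^TLx\geqslant(\epsilon+\frac14)\sum_{v\in S}x_v^2$.

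Write a unit vector as $f=c\one+x$ with $x$ neutral, so that $c^2\leqslant1/n$. Then
\[
f^T(L-\epsilon D_S)f\geqslant\sum_{v\in S}\Bigl[(\epsilon+\tfrac14)x_v^2-\epsilon(c+x_v)^2\Bigr]\geqslant-k(\epsilon+4\epsilon^2)c^2 .
\]
Thus $\Delta_\epsilon^*\leqslant4k\epsilon^2/n$. Since $n^\gamma\geqslant m^2$, we get $n^{1-\gamma}\Delta_\epsilon^*<\frac14$ for large $m$. An $n^{1-\gamma}$-approximation therefore finds an independent set of size $r$ whenever one exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvp}]
Let $z^*\in\mathcal F$ be optimal and $E^*=\|z^*-b\|^2$. Put $j=90$ and $q=2^j$.

One round starts from $z\in\mathcal F$ with $E=\|z-b\|^2$. It applies Lemmas~\ref{lem:fine}, \ref{lem:parity} and \ref{lem:round} in turn, producing $\zeta$, $z'$ and $z''\in\mathcal F$. By Lemma~\ref{lem:fine},
\[
\|\zeta-qz^*\|^2\leqslant2\|\zeta-qb\|^2+2q^2E^*\leqslant2K^2E+4q^2E^* .
\]
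The vector $\zeta-qz^*$ is neutral and integer, so Theorem~\ref{thm:transport} applies to it. With the other two lemmas this gives
\begin{align*}
\|z''-b\|^2&\leqslant E^*+2(3/4)^jK\bigl(2K^2E+4\cdot4^jE^*\bigr)\\
&=(1+2^{14}3^{90})E^*+2^{35}(3/4)^{90}E\ \leqslant\ 2^{157}E^*+E/4,
\end{align*}
because $3^{90}<2^{143}$.

Start from a point of $\mathcal F$ of polynomial bit length, found by adjusting coordinates one at a time until the sum is correct. Stop if $E=0$. Otherwise run a round. If $\|z''-b\|^2\leqslant E/2$, replace $z$ by $z''$ and repeat; if not, return $z$. In the latter case $E/2<2^{157}E^*+E/4$, so $E<2^{159}E^*\leqslant10^{48}E^*$.

The values $\|z-b\|^2$, $z\in\mathcal F$, have a common denominator of polynomial bit length. So the number of rounds is polynomial. The energy decreases, so every iterate $z$ has polynomial bit length, and each round takes polynomial time.
\end{proof}

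\begin{proof}[Proof of Theorem~\ref{thm:transport}]
Put $\ell=W(y)$ and suppose that $\|y\|^2<\ell/K$. An optimal integer flow gives a list $P$ with $y_P=y$ and $\ell(P)=\ell$.

Call $t>0$ \emph{admissible} if there are blocks $(P_i,Y_i,x_i)$ with errors $\eta_i$ such that the $P_i$ partition $P$ and
\[
\sum_i\|x_i\|^2\leqslant\|y\|^2,\qquad\sum_i\eta_i\leqslant20t\ell,\qquad\sum_iM(Y_i)\leqslant\frac{5\ell}{16t^2}.
\]
Since $16K/5>80^2$, Cauchy--Schwarz gives for such blocks
\begin{equation}\label{eq:adm}
\sum_i\sqrt{M(Y_i)}\,\|x_i\|<\frac{\ell}{80t}.
\end{equation}

The single block $(P,V,y)$ has error zero, so all sufficiently small $t$ are admissible. Suppose that $t\leqslant1/40$ and that $t/10$ is admissible. Apply Lemma~\ref{lem:split} with parameter $t$ to each block of a family for $t/10$. The total energy does not increase. The total error becomes at most $5(2t\ell+2t\ell)=20t\ell$. By \eqref{eq:adm} for $t/10$, the total second moment becomes at most
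\[
\frac2t\Bigl(\frac\ell{8t}+2t\ell+\ell\Bigr)=\frac\ell{t^2}\Bigl(\frac14+4t^2+2t\Bigr)\leqslant\frac{5\ell}{16t^2}.
\]
Hence $t$ is admissible, and by induction so is $1/40$.

For a family with $t=1/40$, we use $y=\sum_iy_{P_i}$ together with \eqref{eq:CS} and \eqref{eq:adm}:
\[
\ell=W(y)\leqslant\sum_i\eta_i+\sum_iW(x_i)<\frac\ell2+\frac\ell2 .
\]
This contradiction proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
The number $\lambda=\lmin(L-\epsilon D_S)$ lies between $0$ and $-\epsilon$. So the diagonal matrix $Q=-\epsilon D_S-\lambda I$ has entries of absolute value at most $|\epsilon|\leqslant\theta\lambda_2$. With respect to the unit vector $\one/\sqrt n$ and the space of neutral vectors,
\[
L+Q=\begin{pmatrix}\Delta_\epsilon(S)&-\epsilon x_S^T/\sqrt n\\-\epsilon x_S/\sqrt n&B\end{pmatrix},
\qquad(1-\theta)L\preceq B\preceq(1+\theta)L,
\]
where the inequalities hold on neutral vectors. The matrix $L+Q$ is singular and $B$ is invertible. Hence the Schur complement vanishes, that is, $\Delta_\epsilon(S)=\epsilon^2x_S^TB^{-1}x_S/n$. Inverting the bounds on $B$ gives the result.
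\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Work in the network reduced to $Y\cup\{v\}$. Write $w_u$ for the conductance between $u$ and $v$, and $r_u=R_{uv}$. Thus $d=\sum_uw_u$ and $\rho=\sum_uw_ur_u$. Double sums run over all ordered pairs in $Y\times Y$. By \eqref{eq:starmesh},
\[
M(Y\cup\{v\})-M(Y)=\sum_uw_ur_u^2-\frac1{2d}\sum_{u,u'}w_uw_{u'}R_{uu'}^2 .
\]
Let $\Gamma$ be the inverse of the Laplacian with row and column $v$ deleted. Then $R_{uu'}=r_u+r_{u'}-2\Gamma_{uu'}$. The row sums of $\Gamma^{-1}$ are the $w_u$, so $\sum_{u'}\Gamma_{uu'}w_{u'}=1$. Expanding the square gives
\[
\sum_{u,u'}w_uw_{u'}R_{uu'}^2=2d\sum_uw_ur_u^2+2\rho^2-8\rho+4\sum_{u,u'}w_uw_{u'}\Gamma_{uu'}^2 .
\]
We have $\sum w_uw_{u'}\Gamma_{uu'}=d$ and $\sum w_uw_{u'}=d^2$. By Cauchy--Schwarz the last sum in the display is at least $1$. So the increment of $M$ is at most $(4\rho-\rho^2-2)/d$, which is the first inequality.

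The number $1/d$ is the resistance from $v$ to $Y$ when $Y$ is shorted. Hence $1/d\leqslant R_{uv}$ for all $u\in Y$, which gives the second inequality. For the last statement, start from one node, where $M=0$, and add nodes along the edges of the tree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Start from $Y_0$, and keep adding a node with $\rho>4$ while there is one. By Lemma~\ref{lem:moment} each addition decreases $M$. The process ends at a closed set.

Now let $Y$ be closed. Given $x$, let $p$ be the vector that vanishes on $Y$ and satisfies $Lp=x$ off $Y$. Then $x^Y=x-Lp$, because $\langle Lp,y\rangle=p^Ty=0$ for all neutral $y$ supported on $Y$. By Proposition~\ref{prop:kron}(a), $x^Y$ may be computed in any reduced network containing $Y$ and the support of $x$.

By linearity it suffices to show $W(x^Y)\leqslant5R_{uv}$ for $x=\delta_{uv}$. This is clear when $u,v\in Y$. If exactly one end is outside $Y$, say $u$, reduce to $Y\cup\{u\}$. With $d=d(u,Y)$ we get
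\[
x^Y=\delta_{uv}+\sum_{s\in Y}\frac{w_{us}}d\,\delta_{su},\qquad W(x^Y)\leqslant R_{uv}+\frac4d\leqslant5R_{uv}.
\]

If both ends are outside $Y$, reduce to $Y\cup\{u,v\}$ and write $w$ for the conductances there. By \eqref{eq:starmesh}, eliminating $v$ can only increase $w_{us}$. So $\sum_{s\in Y}w_{us}R_{us}\leqslant\rho(u,Y)\leqslant4$, and likewise for $v$. The vector $p$ is the potential of a unit current from $u$ to $v$ when $Y$ is shorted. Hence $p_u\geqslant0\geqslant p_v$ and $p_u-p_v\leqslant R_{uv}$. The part of this current that passes through $Y$ is
\[
\alpha=p_u\sum_{s\in Y}w_{us}=-p_v\sum_{s\in Y}w_{vs}\in[0,1].
\]
Therefore
\[
x^Y=\alpha\,\delta_{uv}+p_u\sum_{s\in Y}w_{us}\delta_{su}+p_v\sum_{s\in Y}w_{vs}\delta_{sv},
\]
and $W(x^Y)\leqslant R_{uv}+4(p_u-p_v)\leqslant5R_{uv}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
\textbf{Step 1: a circulation.}
Form a directed multigraph on $Y$ with arc values $c_a\geqslant0$. It has three kinds of arcs.
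\begin{itemize}
\item \emph{Current arcs} carry the electrical current of $x$ in the network reduced to $Y$.
\item \emph{Error arcs} carry an optimal flow for $W(y_P-x)$, chosen within $Y$.
\item \emph{Pair arcs} are the reversals of the pairs $e\in P$, each with value $c_e=1$.
\end{itemize}
Then $\sum_ac_a\delta_a=x+(y_P-x)-y_P=0$, so $c$ is a circulation. By \eqref{eq:CS} its cost satisfies
\[
N:=\sum_ac_aR_a\leqslant\sqrt{M(Y)}\,\|x\|+\eta+\ell(P).
\]
For $A\subseteq Y$, let $\out(A)$ be the total value leaving $A$. It equals the value entering $A$, so it is the cut function of the undirected capacities $c/2$. Call two nodes equivalent if $\out(A)\geqslant t$ for every $A$ separating them. Since $t\leqslant1$, the two ends of each pair in $P$ are equivalent.

\medskip\noindent\textbf{Step 2: the sets $Y_i$.}
Apply Proposition~\ref{prop:tools}(b) to $c/(2t)$. It gives a forest on $Y$, of $R$-length at most $N/t$, that connects all equivalent nodes. Let $U_i$ be the node sets of its components, including singletons. Let $P_i$ consist of the pairs inside $U_i$. By Lemmas~\ref{lem:moment} and \ref{lem:closed}, there are closed sets $Y_i$ with $U_i\subseteq Y_i\subseteq V$ and
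\[
\sum_iM(Y_i)\leqslant\sum_iM(U_i)\leqslant2N/t .
\]
This is the third inequality of the lemma. The sets $Y_i$ may overlap.

\medskip\noindent\textbf{Step 3: dividing the circulation.}
Take the tree of Proposition~\ref{prop:tools}(a) for the capacities $c/2$, and root it. The equivalence classes are the components left after deleting the edges with label less than $t$. For a class $B$, let $A_B$ consist of its top node and all descendants of that node. Then $B\subseteq A_B$ and $\out(A_B)<t$. For the class of the root, $A_B=Y$.

Process the classes in order of increasing $|A_B|$. For the class $B$, subtract directed cycles inside $A_B$ from the remaining circulation, each with the largest possible value, until none is left. Let $c^B$ be the total subtracted. The class of the root comes last, so $c=\sum_Bc^B$.

Let $e$ be a pair arc inside $B$. An earlier class $B'$ has $A_{B'}\cap B=\emptyset$, since otherwise $A_{B'}$ would strictly contain $A_B$. So $e$ still has value $1$ when $B$ is reached. After $B$ is processed, decompose the remaining circulation into directed cycles. Every cycle through $e$ leaves $A_B$, so the remaining value of $e$ is at most $\out(A_B)<t$. Hence $c^B_e\geqslant1-t$.

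Put $c^i=\sum_{B\subseteq U_i}c^B$. These are nonnegative circulations with sum $c$, and
\begin{equation}\label{eq:leak}
\sum_i\bigl|\one_{\{e\in P_i\}}-c^i_e\bigr|\leqslant2t\qquad\text{for each }e\in P.
\end{equation}

\medskip\noindent\textbf{Step 4: the vectors $x_i$.}
Let $\tilde x_i=\sum_{a\text{ current}}c^i_a\delta_a$. Thomson's principle in the network reduced to $Y$ gives
\[
\sum_i\|\tilde x_i\|^2\leqslant\sum_{a\text{ current}}\sum_i\frac{(c_a^i)^2}{w_a^Y}\leqslant\sum_{a\text{ current}}\frac{c_a^2}{w_a^Y}=\|x\|^2 .
\]
Since $c^i$ is a circulation,
\[
y_{P_i}-\tilde x_i=\sum_{a\text{ error}}c^i_a\delta_a+\sum_{e\in P}\bigl(\one_{\{e\in P_i\}}-c_e^i\bigr)\delta_e .
\]
By \eqref{eq:leak}, $\sum_iW(y_{P_i}-\tilde x_i)\leqslant\eta+2t\,\ell(P)$.

Finally put $x_i=(\tilde x_i)^{Y_i}$. Projection does not increase energy, which gives the first inequality of the lemma. It fixes $y_{P_i}$, so Lemma~\ref{lem:closed} gives $\eta_i\leqslant5W(y_{P_i}-\tilde x_i)$ and hence the second.
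\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
Put $x=b-z$. We choose dipoles greedily, starting with none. Let $\Pi$ be the projection onto the orthogonal complement of those chosen so far. While some dipole $\delta$ satisfies
\[
|\langle\Pi x,\Pi\delta\rangle|>\frac1{2K}\|\Pi\delta\|^2,
\]
choose it and update $\Pi$. Such a dipole has a nonzero Gram--Schmidt vector $\delta^*=\Pi\delta$, so there are at most $n-1$ steps. Each step decreases $\|\Pi x\|^2$ by $\langle\Pi x,\delta^*\rangle^2/\|\delta^*\|^2\geqslant\|\delta^*\|^2/(4K^2)$. Hence
\begin{equation}\label{eq:GS}
\sum_i\|\delta_i^*\|^2\leqslant4K^2\|x\|^2 .
\end{equation}

Now let $\Pi$ be the final projection, and let $y=z^*-z$. Apply Theorem~\ref{thm:transport} to the image of $y$ in the network with the chosen dipoles shorted. By Proposition~\ref{prop:kron}(b), it gives a representation
\[
\Pi y=\sum_eg_e\Pi\delta_e,\qquad\sum_e|g_e|\,\|\Pi\delta_e\|^2\leqslant K\|\Pi y\|^2 .
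\]
The stopping condition then gives $\langle\Pi x,\Pi y\rangle\leqslant\frac12\|\Pi y\|^2$. Therefore
\[
\|\Pi x\|^2\leqslant\|\Pi(x-y)\|^2\leqslant\|z^*-b\|^2 .
\]

By Proposition~\ref{prop:tools}(d) and \eqref{eq:GS}, we can find an integer combination $\nu$ of the chosen dipoles with $\|\nu-q(x-\Pi x)\|^2\leqslant K^2\|x\|^2$. Put $\zeta=qz+\nu$. Then $\zeta-qb$ is the sum of the orthogonal vectors $\nu-q(x-\Pi x)$ and $-q\Pi x$, which proves the bound. All projections are obtained from rational linear systems of polynomial size.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
For $i=0,\dots,j$ we construct integer vectors $\zeta^i$ and flows $h^i$ with
\[
\zeta^i=2^{-i}\zeta+\partial h^i,\qquad|h_e^i|\leqslant\tfrac12 .
\]
Start from $\zeta^0=\zeta$ and $h^0=0$. For $i<j$, let $T$ be the set of nodes where $\zeta^i$ is odd. Its size is even, since $\one^T\zeta^i=2^{j-i}\one^Tb$. Write $p_e=|h^i_e|$, and find a minimum $T$-join $J$ for the weights
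\[
\omega_e=R_e(1-2p_e)/4\geqslant0 .
\]
Let the flow $\sigma$ vanish off $J$ and equal $\pm1$ on $J$, with $\sigma_eh^i_e\leqslant0$. Put
\[
\zeta^{i+1}=(\zeta^i+\partial\sigma)/2,\qquad h^{i+1}=(h^i+\sigma)/2 .
\]
Then $\zeta^{i+1}$ is integer, and $|h_e^{i+1}|$ equals $(1-p_e)/2$ on $J$ and $p_e/2$ off $J$. We return $z'=\zeta^j$.

Fix $z^*\in\Lambda$, and let $g$ be an optimal flow for $\zeta-2^jz^*$, with cost $W_0$. Then
\begin{equation}\label{eq:hg}
\zeta^i-2^{j-i}z^*=\partial(h^i+2^{-i}g).
\end{equation}
If $i<j$ and $|A\cap T|$ is odd, the left side has odd sum over $A$. So the numbers $p_e+2^{-i}|g_e|$ have total at least $1$ across that cut. Proposition~\ref{prop:tools}(c) gives
\[
\sum_{e\in J}\omega_e\leqslant\sum_e\omega_ep_e+2^{-i}W_0/4 .
\]

Let $\varphi(p)=p(1-p)$ and $\Phi_i=\sum_eR_e\varphi(|h_e^i|)$. We have the identities
\[
\varphi\Bigl(\frac{1-p}2\Bigr)-\varphi\Bigl(\frac p2\Bigr)=\frac{1-2p}4,\qquad
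\varphi\Bigl(\frac p2\Bigr)+p\,\frac{1-2p}4=\frac34\varphi(p).
\]
They give
\[
\Phi_{i+1}=\sum_eR_e\varphi(p_e/2)+\sum_{e\in J}\omega_e\leqslant\tfrac34\Phi_i+2^{-i}W_0/4 .
\]
Since $\Phi_0=0$, induction yields $\Phi_j\leqslant\bigl((3/4)^j-2^{-j}\bigr)W_0$. Also $p\leqslant2\varphi(p)$ on $[0,\frac12]$. By \eqref{eq:hg} with $i=j$,
\[
W(z'-z^*)\leqslant2\Phi_j+2^{-j}W_0\leqslant2(3/4)^jW_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Find a real flow $g$ that minimizes
\[
\|z'+\partial g-b\|^2+\cost(g)\qquad\text{subject to}\qquad\underline z\leqslant z'+\partial g\leqslant\overline z .
\]
After splitting $g$ into positive and negative parts this is a convex quadratic program, so Proposition~\ref{prop:tools}(e) applies. For $z^*\in\mathcal F$, an optimal flow for $z^*-z'$ is feasible. So the minimum is at most $\|z^*-b\|^2+W(z'-z^*)$.

Write $\{s\}$ for the fractional part of $s$, and put
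\[
\Psi(g)=\|z'+\partial g-b\|^2+\sum_eR_e\{g_e\}(1-\{g_e\}).
\]
Since $\{s\}(1-\{s\})\leqslant|s|$, the value $\Psi(g)$ is at most the minimum above. We now make $g$ integer, keeping it feasible and never increasing $\Psi$.

Suppose that some $g_e$ is not an integer. The graph of such pairs contains a cycle, or else it is a forest and contains a path between two leaves. Let $\chi$ be the unit flow along this cycle or path. Consider the largest closed interval of $s$ around $0$ on which every $g_e+s\chi_e$ stays in $[\lfloor g_e\rfloor,\lceil g_e\rceil]$. On this interval $\Psi(g+s\chi)$ is quadratic in $s$, with leading coefficient
\[
\|\partial\chi\|^2-\sum_{e:\chi_e\neq0}R_e\leqslant0 .
\]
Indeed $\partial\chi=0$ for a cycle, and for a path this is the triangle inequality for $R$. So at one end of the interval $\Psi$ is no larger than at $s=0$. Move to that end, where at least one more entry of $g$ is an integer.

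A move along a cycle leaves $z'+\partial g$ unchanged. A move along a path changes it only at the two leaves. Each leaf meets exactly one non-integer pair, so its coordinate stays between the floor and the ceiling of its former value. As the finite bounds are integers, feasibility is preserved.

There are at most $\binom n2$ moves, and they preserve a common denominator of the entries of $g$. At the end $z''=z'+\partial g$ lies in $\mathcal F$ and $\|z''-b\|^2=\Psi(g)$, which proves the lemma.
\end{proof}

\end{document}
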